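\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\JSD}{\mathrm{JSD}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Two-sample Testing Near an Unknown Manifold\\ Can Be as Hard as Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classification logit test first learns the log density ratio and then tests with it. This appears wasteful, since on a $d$-dimensional manifold a smooth difference can be detected long before it can be learned. We show that noise around the manifold can remove this gap entirely. Suppose the data lie within distance $\sigma$ of an unknown $C^\gamma$ manifold in $\R^D$, and the log density ratio is a H\"older function of the nearest point on the manifold. We determine the minimax sample complexity of two-sample testing, up to logarithms and uniformly in $\sigma$. For fixed $\sigma>0$ it equals that of the classical problem in dimension $\min\{D,\,d\gamma/(\gamma-1)\}$. When only the curvature is bounded and $D\ge 2d$, the dimension doubles. Testing is then as hard as learning, and the logit test of a ReLU network trained by cross-entropy is minimax optimal. In contrast, every positive semi-definite kernel statistic needs the sample size of dimension $D$ to move by one null standard deviation. The lower bound is proved with a random manifold whose normal spaces are unpredictable at every scale.
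\end{abstract}

\section{Introduction}

Given samples from two distributions $p$ and $q$, a two-sample test decides whether $p=q$. Kernel tests do so with a quadratic statistic \cite{gretton}. Classifier tests train a network on part of the data and evaluate it on the rest \cite{lopezpaz}. Cheng and Cloninger \cite{cc} proposed to average the logit of the network over the held-out samples. For densities within $\sigma$ of a $d$-dimensional manifold, they proved that this test has power once the Jensen--Shannon divergence (JSD) exceeds $O(\sigma)+\tilde O(n^{-1/(2+d)})$, in addition to approximation and optimization errors. In several of their experiments it outperformed kernel tests.

Their proof shows that the network \emph{learns} the log density ratio, and deduces power from this. Minimax theory suggests that such a route must be inefficient. In dimension $d$, a $\beta$-smooth difference can be learned when its squared size is $n^{-2\beta/(2\beta+d)}$, but a quadratic statistic detects it already at $n^{-4\beta/(4\beta+d)}$ \cite{ingster,aps,liyuan}. This leaves two questions. What is the detection limit \emph{near} a manifold? And is there a statistical reason to train a classifier there?

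We answer both when $p$ and $q$ differ along the manifold and have the same, unknown, noise in the normal directions. Such data locate the manifold only to within $\sigma$, so a test does not know the directions along which to pool its samples. The cost of this uncertainty is polynomial in the sample size, even though $D$ is fixed. The contributions are as follows.

\begin{itemize}
\item We determine the minimax sample complexity up to logarithms, for all $d<D$, all manifold regularities $\gamma\ge2$, all witness regularities $\beta\le\gamma$, and all noise levels below a fixed fraction of the reach (Theorem \ref{thm:main}). For fixed noise, the smallest detectable JSD is $n^{-4\beta/(4\beta+d_*)}$ with
\[
d_*=\min\Big\{D,\ d+\frac{d}{\gamma-1}\Big\}.
\]
\item For manifolds of bounded curvature ($\gamma=2$) and $D\ge2d$, this is the learning rate $n^{-2\beta/(2\beta+d)}$. The logit test of \cite{cc}, with a ReLU network of intrinsic size, attains it (Theorem \ref{thm:net}).
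\item Kernel statistics pay for the full dimension $D$ at fixed noise, even if the kernel is chosen with knowledge of the pooled distribution (Theorem \ref{thm:kernel}).
\end{itemize}

\subsection{Related works}

{\bf Testing on and near manifolds.}
Cheng and Xie \cite{chengxie} proved that a kernel test on a manifold has power when the squared $L^2$ distance exceeds $n^{-2\beta/(4\beta+d)}$, for $\beta\le2$. Their result tolerates Gaussian noise smaller than the bandwidth. Wang et al.\ \cite{wang} gave intrinsic rates for Wasserstein and network tests on manifolds. Like \cite{cc}, these are upper bounds for zero or vanishing noise. We determine what happens beyond that range.

{\bf Functions of a projection.}
Our model for the log density ratio is the regression model of Cloninger and Klock \cite{ck}. For H\"older exponents at most one, they showed that deep networks approximate and estimate such functions at the $d$-dimensional rate, even on a thick tube. Theorem \ref{thm:net} is a variant of their result combined with the argument of \cite{cc}; what is new is that no test can do better. Estimation of general composite functions was studied in \cite{jlt}.

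{\bf Testing versus estimation.}
The gap between the two rates for smooth functions is due to Ingster \cite{ingster}. Gerber, Han and Polyanskiy \cite{ghp} attain testing rates with split histogram classifiers, which we use as a building block. The gap is known to close in some problems of growing dimension, such as rank-one matrix detection \cite{cn}. Here it closes for smooth functions in fixed dimension.

{\bf Sources of the techniques.}
Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{achz} proved lower bounds for detecting a lattice path by using the unpredictable paths of \cite{bpp} as a prior. We adapt this idea to the normal spaces of a manifold. Our moment recursion follows the local nondeterminism method for local times \cite{berman,pitt}. The passage from a bound on distance to a bound on tangent spaces is familiar from manifold estimation \cite{al}.

\section{Two-sample testing near an unknown manifold}

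\subsection{Preliminary: two-sample problem and logit test}

We observe $n$ independent pairs $(x_i,y_i)$. The label $y_i$ is uniform on $\{\pm1\}$, and $x_i\in\R^D$ has density $p$ if $y_i=1$ and $q$ otherwise. This model and the one with two samples of equal fixed size can simulate each other, with high probability, at the cost of a constant factor in $n$. Write
\[
\mu=\frac{p+q}{2},\qquad f^*=\log\frac pq,\qquad \eta=\frac{p-q}{p+q}=\tanh\frac{f^*}{2},
\]
so that $x\sim\mu$ and $\E[y\mid x]=\eta(x)$. Unmarked norms and inner products of functions are those of $L^2(\mu)$. Expanding the logarithm gives
\begin{equation}\label{eq:jsd}
\tfrac12\|\eta\|^2\le\JSD(p,q)\le\|\eta\|^2 .
\end{equation}
The population cross-entropy objective is
\begin{equation}\label{eq:L}
L[f]=\E\log\frac{2}{1+e^{-yf(x)}}=\frac12\langle f,\eta\rangle-\int\log\cosh(f/2)\,d\mu .
\end{equation}
Its maximum is $L[f^*]=\JSD(p,q)$.

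The logit test maximizes the empirical objective $L_n$ on half of the data and obtains $\hat f$. On the other half it computes the difference $\hat T$ between the two class means of $\hat f$. It rejects if the permutation $p$-value of $\hat T$ is at most $\alpha$. It has level $\alpha$ whenever $p=q$.

\subsection{Near-manifold alternatives}

Fix $1\le d<D$, $\gamma\ge2$, $0<\beta\le\gamma$ and $0<\alpha<1/2$, and put $m=D-d$. Fix also a constant $R$, sufficiently large in terms of $d,D,\gamma$. Positive constants $c,C$ depend only on these parameters and may change from line to line. They never depend on $n$, $\sigma$ or $\delta$.

The $C^s$ norm is the maximum of the supremum norms of the derivatives of order at most $k=\lceil s\rceil-1$ and the $(s-k)$-H\"older seminorm of the $k$th derivative. Derivatives are measured in operator norm.

Let $\mathfrak M$ be the class of compact $d$-dimensional submanifolds $\M\subset B_R(0)$, without boundary, with the following property. For each $z\in\M$, the manifold coincides inside $B_2(z)$ with a graph
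\[
\{z+w+h_z(w):\ w\in T_z\M,\ |w|<2\},\qquad h_z(w)\perp T_z\M,\qquad \|h_z\|_{C^\gamma}\le1 .
\]
For $\gamma=2$ this amounts to a lower bound on the reach. Denote by $\pi$ the nearest-point projection onto $\M$.

For $0<\sigma\le1/16$ and $\delta>0$, let $\mathcal A_\sigma(\delta)$ consist of the pairs $(p,q)$ for which some $\M\in\mathfrak M$ satisfies the following.
\begin{itemize}
\item[(A1)] The density $\mu$ is at most $R\sigma^{-m}$ and vanishes outside the tube $\M_\sigma=\{x:d(x,\M)\le\sigma\}$. The law of $\pi(x)$ has density at least $1/R$ on $\M$.
\item[(A2)] $f^*=g\circ\pi$, where $w\mapsto g(z+w+h_z(w))$ has $C^\beta$ norm at most $1$ on $\{|w|<1\}$ for every $z\in\M$.
\item[(A3)] $\JSD(p,q)\ge\delta^{2\beta}$.
\end{itemize}
The identity in (A2) says that the conditional law of $x$ given $\pi(x)$ is the same under $p$ and $q$. As in \cite{cc}, this noise need not be centered or of known form.

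\subsection{The minimax sample complexity}

Let $n^*(\sigma,\delta)$ be the least $n$ for which some test has level $\alpha$ under every $p=q$ and power at least $1-\alpha$ throughout $\mathcal A_\sigma(\delta)$. Define
\[
n_0=\delta^{-2\beta-d/2},\qquad
A=\Big(1+\frac{\sigma^{2-1/\gamma}}{\delta}\Big)^{m},\qquad
H=\Big(1+\frac{\sigma}{\delta}\Big)^{d/(\gamma-1)},\qquad
\Lambda=\log\frac1\delta .
\]
Here $n_0$ is the classical sample size for testing in dimension $d$. Throughout, $\delta$ is below a sufficiently small constant. In particular $H\le\delta^{-d}$.

\begin{theorem}\label{thm:main}
Uniformly in $0<\sigma\le1/16$,
\[
c\,\Lambda^{-(m+1)/2}\,n_0\sqrt{\min\{A,H\}}\ \le\ n^*(\sigma,\delta)\ \le\ C\Lambda\,n_0\sqrt{\min\{A,H\}} .
\]
\end{theorem}

Thus the noise is harmless as long as $\sigma^{2-1/\gamma}\le\delta$, which allows it to be much larger than the resolution $\delta$. For fixed $\sigma$ we have $A\asymp\delta^{-m}$ and $H\asymp\delta^{-d/(\gamma-1)}$, so $n^*$ equals $\delta^{-2\beta-d_*/2}$ up to logarithms.

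\subsection{Roadmap of analysis}

The witness $f^*$ is constant on the \emph{fibres} $\pi^{-1}(z)$ and varies on scale $\delta$ across them.
\begin{itemize}
\item[1.] A perturbation of $\M$ of height $\sigma$ and wavelength $\sigma^{1/\gamma}$ can be invisible in $\mu$. It tilts the fibres by $\sigma^{1-1/\gamma}$, and so displaces their ends by $\sigma^{2-1/\gamma}$.
\item[2.] A test may cut each fibre into $A$ pieces, short enough that the tilt does not matter. This multiplies the degrees of freedom by $A$ and the sample size by $\sqrt A$.
\item[3.] A test may instead search over all fibrations at angular precision $\delta/\sigma$. Their entropy is about $H$, and the search multiplies the sample size by about $\sqrt H$.
\item[4.] The main step is to show that nothing beats the better of these two strategies. We tilt the fibres independently at all scales and bound an exponential moment of the overlap between two independent alternatives.
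\end{itemize}
Section \ref{sec:lower} treats Step 4, and Section \ref{sec:power} treats Steps 2 and 3. The proofs are collected in Section \ref{sec:proofs} and Appendix \ref{app}.

\section{Example of Data Near a Curve}

Take a Lipschitz witness on a curve of bounded curvature, so that $d=\beta=1$ and $\gamma=2$. Up to logarithms,
\[
n^*\asymp\delta^{-5/2}\min\Big\{\big(1+\sigma^{3/2}/\delta\big)^{(D-1)/2},\ \big(1+\sigma/\delta\big)^{1/2}\Big\}.
\]
In terms of the JSD that can be detected from $n$ samples, our results read as follows.
\begin{center}
\begin{tabular}{l|c}
\hline
best test, negligible noise & $n^{-4/5}$\\
best test, fixed $\sigma>0$ & $n^{-2/3}$\\
network logit test, fixed $\sigma>0$ & $n^{-2/3}$\\
any kernel statistic, fixed $\sigma>0$ & no better than $n^{-4/(4+D)}$\\
\hline
\end{tabular}
\end{center}
The last row is meant in the sense of Theorem \ref{thm:kernel}. The network has a polynomial advantage already for curves in $\R^3$.

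\section{Lower Bounds by Unpredictable Fibres}\label{sec:lower}

\subsection{The overlap result}

\begin{proposition}\label{prop:prior}
Let $1/\delta$ be an integer. There are a density $\mu$, depending on $\sigma$ but not on $\delta$, and a random function $\eta$ with $|\eta|\le\delta^\beta$, such that $((1+\eta)\mu,(1-\eta)\mu)\in\mathcal A_\sigma(c\delta)$ always. For an independent copy $\eta'$,
\begin{itemize}
\item[(a)] $\E\langle\eta,\eta'\rangle^2\le C\Lambda^m/(n_0^2A)$;
\item[(b)] $\E\exp(n\langle\eta,\eta'\rangle)\le(1-\varrho)^{-1}$, provided that $\varrho:=C\Lambda^{m+1}n^2/(n_0^2\min\{A,H\})\le1/2$.
\end{itemize}
\end{proposition}

Part (b) gives the lower bound in Theorem \ref{thm:main}, even for tests that know $\mu$. Part (a) limits the kernel statistics
\[
Q=\sum_{i\ne j}y_iy_j\,k(x_i,x_j),
\]
which are the unbiased MMD statistics of our sampling model.

\begin{theorem}\label{thm:kernel}
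Let $\mu$ be as above, let $n\ge2$, and put $\vartheta=n\Lambda^{m/2}/(n_0\sqrt A)$. For every positive semi-definite $k\in L^2(\mu\otimes\mu)$ there is $(p,q)\in\mathcal A_\sigma(\delta)$, with pooled density $\mu$, for which the following holds. The statistic $Q$ under $(p,q)$ and the statistic $Q_0$ under $p=q=\mu$ can be coupled, on the same points $x_i$, so that
\[
\E|Q-Q_0|\le C\big(\vartheta+\sqrt\vartheta+\delta^{\beta/2}\big)\sqrt{\mathrm{Var}\,Q_0}.
\]
\end{theorem}

Suppose $\vartheta,\delta\to0$ and $k\ne0$. By Markov's inequality, for any thresholds $\tau$ and any fixed $s>0$,
\[
\Pr[Q>\tau]\le\Pr\big[Q_0>\tau-s\sqrt{\mathrm{Var}\,Q_0}\big]+o(1).
\]
So the power is asymptotically at most the level whenever the standardized null statistic has a continuous limit law. The theorem does not concern kernels trained on the labels \cite{liu}, which include logit tests as a special case.

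\subsection{Random manifold and adapted bumps}\label{sec:construction}

{\bf Pooled density.}
Let $\M_0\in\mathfrak M$ be a fixed smooth manifold that coincides with $\R^d\times\{0\}$ in $B_{10\sqrt d}(0)$. One may take a large dilate of the boundary of a smooth convex body in $\R^{d+1}$ with a flat face. Let $\nu:\R^m\to[0,1]$ be smooth and radial, equal to $1$ for $|t|\le1/4$, and supported in $|t|<1/2$. Let $\mu(x)$ be proportional to the value of $\nu$ at radius $d(x,\M_0)/\sigma$. Over the flat part we write $x=(u,\sigma t)$, and there $d\mu=c_\sigma\nu(t)\,du\,dt$ with $c_\sigma\asymp1$.

{\bf Manifold.}
Call $r$ a \emph{scale} if $r\in\{\delta,2\delta,4\delta,\dots\}$ and $r\le\sigma^{1/\gamma}$. There are at most $C\Lambda$ scales, and possibly none. Let $\chi$ be smooth, supported in $(-1,1)^d$, and equal to $1$ on $[-2/3,2/3]^d$. Define $h:\R^d\to\R^m$ by
\begin{equation}\label{eq:h}
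h(w)=\frac{c_0}{\Lambda}\sum_{r}r^\gamma\sum_{i\in\Z^d,\ ri\in[-1,2]^d}\chi(w/r-i)\;\Xi_{r,i}\,(w/r-i).
\end{equation}
The matrices $\Xi_{r,i}$ are independent and uniform on $[-1,1]^{m\times d}$, and $c_0$ is a small constant. With constants independent of $c_0$,
\begin{equation}\label{eq:hbounds}
\|h\|_\infty\le Cc_0\sigma,\qquad\|h\|_{C^\gamma}\le Cc_0,\qquad\|\nabla^kh\|_\infty\le C_kc_0\,\delta^{2-k}\quad(k\ge2).
\end{equation}
Let $\M_h$ be $\M_0$ with its flat part replaced by the graph of $h$. The normal vectors of this graph are $(-\nabla h^\top v,v)$ for $v\in\R^m$. Hence the fibre over $(w,h(w))$ consists of the points $(U_t(w),\sigma t)$, where
\begin{equation}\label{eq:U}
U_t(w)=w-\nabla h(w)^\top(\sigma t-h(w)).
\end{equation}
For small $c_0$ and $|t|\le1$ we have $\|\nabla U_t-I\|\le1/2$, so $U_t$ is a bi-Lipschitz diffeomorphism of $\R^d$.

{\bf Bumps.}
Divide $[0,1]^d$ into $\delta^{-d}$ cubes of side $\delta$ with centers $w_j$, and put
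\[
Z_j(\zeta,t)=\delta^{-1}\big(U_t(w_j+\delta\zeta)-U_t(w_j)\big).
\]
We need profiles $\psi_j\in C_c^\infty((-1/2,1/2)^d)$ such that
\begin{equation}\label{eq:moments}
\int\psi_j(\zeta)\,Z_j(\zeta,t)^{a}\det\partial_\zeta Z_j(\zeta,t)\,d\zeta=0
\quad\text{for all $t$ and all multi-indices $|a|<m$}.
\end{equation}
Because fibres are flat, $Z_j$ is affine in $t$. The left side of \eqref{eq:moments} is therefore a polynomial in $t$ of degree less than $D$, and \eqref{eq:moments} is a bounded number of linear conditions on $\psi_j$. Fix a space of profiles whose finite dimension exceeds this number. In it choose a solution $\psi_j$ of unit Lebesgue $L^2$ norm, measurably in $h$. Each derivative of $\psi_j$ is then bounded by a constant.

Set $\phi_j(x)=\psi_j((w-w_j)/\delta)$ if $x$ projects to the point $(w,h(w))$ of $\M_h$, and $\phi_j(x)=0$ if $x$ projects outside the graph. The alternative is
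\[
\eta=\varepsilon\sum_js_j\phi_j,\qquad\varepsilon=c\,\delta^\beta,
\]
where the $s_j$ are independent uniform signs and $c$ is small.

\subsection{Comparison of two fibrations}

Primes refer to a second copy of the construction. The rescaled difference between the slopes of two fibres that meet at height $\sigma t$ is the $m\times d$ matrix
\[
G_j(t)=\frac\sigma\delta\Big(\nabla h(w_j)-\nabla h'\big((U'_t)^{-1}(U_t(w_j))\big)\Big).
\]
Define
\[
F(G)=\int_{\R^d}\frac{|\xi|^m\,d\xi}{(1+|\xi|)^{m+d+1}(1+|G\xi|)^{m+1}},\qquad S_t=\sum_jF(G_j(t)).
\]
The first lemma says that bumps on transversal fibres are nearly orthogonal. The second says that fibres are rarely parallel.

\begin{lemma}\label{lem:overlap}
For all $h,h'$, we have $\sum_{j,l}\langle\phi_j,\phi'_l\rangle^2\le C\delta^{2d}\int S_t\,\nu(t)\,dt$.
\end{lemma}

\begin{lemma}\label{lem:moments}
Fix $h'$ and $|t|\le1$, and take expectations over $h$. Then
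\[
\E S_t\le\frac{C\Lambda^m\delta^{-d}}{A},\qquad
\E S_t^k\le k!\,b^k\quad(k\ge1),\qquad\text{where } b=\frac{C\Lambda^{m+1}\delta^{-d}}{\min\{A,H\}}.
\]
\end{lemma}

\section{Power of Network and Histogram Tests}\label{sec:power}

\subsection{Geometry of the witness}

Let $P_z$ be the orthogonal projector onto $T_z\M$. The graph condition gives, for all $z,z'\in\M$,
\begin{equation}\label{eq:geom}
|(I-P_z)(z'-z)|\le\tfrac12|z'-z|^2,\qquad\|P_z-P_{z'}\|\le|z-z'|.
\end{equation}
By \cite[Theorems 4.18 and 4.8]{federer}, $\M$ has reach at least $1$, and $\pi(z+v)=z$ for every normal vector $v$ at $z$ with $|v|<1$.

We use the following standard volume estimates. A ball of radius $r\le1$ in $\M$ has volume $\asymp r^d$, and $Cr^{-d}$ such balls cover $\M$. For $s\le1/4$ and $S\subset\M$, the set $\M_s\cap\pi^{-1}(S)$ has Lebesgue measure $\asymp s^m\,\mathrm{vol}(S)$, with constants depending only on $d$ and $D$. In particular, under (A1) the density of $\pi(x)$ is bounded above as well as below.

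\begin{lemma}\label{lem:fibre}
If $x,x'\in\M_{1/4}$ and $|x-x'|\le1/2$, then
\[
\tfrac12|\pi x-\pi x'|\le|P_{\pi x}(x-x')|\le2|\pi x-\pi x'|.
\]
\end{lemma}

\begin{lemma}\label{lem:osc}
There is $r_0=c\,\delta$ such that, for every alternative in $\mathcal A_\sigma(\delta)$, the function
\[
\omega(x)=\sup\{|g(z)-g(\pi x)|:\ z\in\M,\ |z-\pi x|\le3r_0\}
\]
satisfies $\|\omega\|^2\le\JSD(p,q)/4$.
\end{lemma}

\subsection{Testing power of the network logit test}

Fix a polyhedral norm with $|x|\le|x|_*\le2|x|$. Let $a=r_0/7$ and $N=\lceil Ca^{-d}\rceil$. Let $\mathcal F$ consist of the functions
\begin{equation}\label{eq:net}
x\mapsto\max_{j\le N}\Big\{b_j-\frac3a\big(\rho_j(x)-4a\big)_+\Big\},\qquad
\rho_j(x)=|W_j(x-z_j)|_*+\big(|x-z_j|_*-\tfrac14\big)_+,
\end{equation}
clipped to $[-1,1]$. The trainable parameters are $W_j\in[-1,1]^{D\times D}$, $z_j\in[-R,R]^D$ and $b_j\in[-1,1]$. These are ReLU networks with $O(\delta^{-d})$ weights and depth $O(\Lambda)$. The architecture does not depend on $\M$ or $\sigma$.

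\begin{theorem}\label{thm:net}
Suppose that training returns $\hat f\in\mathcal F$ with $L_n[\hat f]\ge\sup_{\mathcal F}L_n-\delta^{2\beta}/8$, and that $n\ge C\Lambda\,\delta^{-2\beta-d}$. Then for every $(p,q)\in\mathcal A_\sigma(\delta)$, with probability at least $1-\alpha$, we have $L[\hat f]\ge\JSD(p,q)/2$ and the logit test rejects.
\end{theorem}

Comparing with Theorem \ref{thm:main} gives the following.

\begin{corollary}
Let $\gamma=2$ and $D\ge2d$, and fix $\sigma$. The network logit test has minimax optimal sample complexity up to logarithms. The number of samples needed to detect that $p\ne q$ suffices, up to logarithms, to learn a classifier that captures half of their divergence.
\end{corollary}

\subsection{Optimal tests in all regimes}

Consider a partition of $\R^d\times\R^m$, with its cells restricted to $\M_\sigma$. Call it \emph{$J$-adapted} to the alternative if:
\begin{itemize}
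\item[(P1)] the projection of each cell onto $\M$ has diameter at most $r_0$;
\item[(P2)] for each $z\in\M$, at most $CJ$ cells meet $\pi^{-1}(B_{r_0}(z))$;
\item[(P3)] each cell has $\mu$-mass at most $C\delta^d/J$.
\end{itemize}

\begin{lemma}\label{lem:hist}
Given a list of $K$ partitions, put $\tau=\sqrt{2\log(K/\alpha)}$. There is a level-$\alpha$ test with power at least $1-\alpha/2$ against every alternative in $\mathcal A_\sigma(\delta)$ to which some listed partition is $J$-adapted, provided that
\[
n\ge C\delta^{-2\beta}\big(\tau^2+\tau\sqrt{J\delta^{-d}}\big).
\]
\end{lemma}

Adapted partitions come from approximate manifolds. Say that $\M'\in\mathfrak M$ \emph{fits $\M$ at scale $\ell$} if every ball $B_{c_1\ell}(z)$ with $z\in\M$ contains a point of $\M$ within $4\ell^\gamma$ of $\M'$.

\begin{lemma}\label{lem:partition}
There are constants $c_1,c_2\in(0,1)$ with the following property. Let $\ell\le c_2$, and suppose $\theta:=\ell^{\gamma-1}\ge c_2^{\gamma-1}\delta$. From $\M'$, $\ell$ and $\delta$ one can construct a partition which is $(1+\sigma\theta/\delta)^m$-adapted whenever $\M'$ fits $\M$ at scale $\ell$.
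\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Section \ref{sec:lower}}

\begin{proof}[Proof of Lemma \ref{lem:overlap}]
Define $\Psi_j$ by $\Psi_j(Z_j(\zeta,t),t)=\psi_j(\zeta)$. Then
\[
\phi_j(u,\sigma t)=\Psi_j\big((u-U_t(w_j))/\delta,\ t\big).
\]
For $k\ge1$ we have $\partial_\zeta^kZ_j=\delta^{k-1}\nabla^kU_t$. By \eqref{eq:hbounds} and \eqref{eq:U}, each derivative of $Z_j$ in $(\zeta,t)$ is therefore bounded by a constant for bounded $\zeta$ and $|t|\le1$. Also $\|\partial_\zeta Z_j-I\|\le1/2$. Hence $\Psi_j(\cdot,t)$ is supported in a fixed ball, and each derivative of $\Psi_j$ is bounded by a constant.

By \eqref{eq:moments}, the moments of $\Psi_j(\cdot,t)$ of order less than $m$ vanish for every $t$. So do those of its $t$-derivatives. Its Fourier transform in the first variable thus satisfies, for every multi-index $a$ and every $K$,
\begin{equation}\label{eq:fourier}
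|\partial_t^a\hat\Psi_j(\xi,t)|\le C_{a,K}|\xi|^m(1+|\xi|)^{-K}.
\end{equation}

Put $G_{jl}=(\sigma/\delta)(\nabla h(w_j)-\nabla h'(w_l))$. By \eqref{eq:U}, $(U_t(w_j)-U'_t(w_l))/\delta$ equals $-G_{jl}^\top t$ plus a vector that does not depend on $t$. Plancherel's identity in $u$ gives
\[
|\langle\phi_j,\phi'_l\rangle|\le C\delta^d\int_{\R^d}\Big|\int\nu(t)\,\hat\Psi_j(\xi,t)\,\overline{\hat\Psi'_l(\xi,t)}\,e^{\mathrm i\,t\cdot G_{jl}\xi}\,dt\Big|\,d\xi .
\]
Integrating by parts $m+1$ times in $t$ and using \eqref{eq:fourier}, we obtain
\begin{equation}\label{eq:ibp}
|\langle\phi_j,\phi'_l\rangle|\le C\delta^d\int\frac{|\xi|^m\,d\xi}{(1+|\xi|)^{2m+d+2}(1+|G_{jl}\xi|)^{m+1}}.
\end{equation}

Suppose that $\phi_j\phi'_l$ is nonzero at some point $(u,\sigma t)$. Then $|U_t(w_j)-U'_t(w_l)|\le C\delta$. Since $(U'_t)^{-1}$ and $\nabla h'$ are Lipschitz, $\|G_{jl}-G_j(t)\|\le C$. It follows that $1+|G_j(t)\xi|\le C(1+|\xi|)(1+|G_{jl}\xi|)$, and \eqref{eq:ibp} gives $|\langle\phi_j,\phi'_l\rangle|\le C\delta^dF(G_j(t))$. Consequently
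\[
\sum_{j,l}\langle\phi_j,\phi'_l\rangle^2
\le\sum_{j,l}\int|\langle\phi_j,\phi'_l\rangle|\,|\phi_j\phi'_l|\,d\mu
\le C\delta^d\sum_j\int F(G_j(t))\,\nu(t)\int|\phi_j|\sum_l|\phi'_l|\,du\,dt .
\]
The innermost integral is at most $C\delta^d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Write $F_j=F(G_j(t))$. It is bounded by a constant, and it depends on $h$ only through $h(w_j)$ and $\nabla h(w_j)$.

\emph{Step 1: one coefficient.}
Fix $j$ and a scale $r$. Choose $i$ with $|w_j/r-i|_\infty\le1/2$, and condition on all coefficients in \eqref{eq:h} except $\Xi=\Xi_{r,i}$. Put $\kappa=c_0r^{\gamma-1}/\Lambda$. Since $\chi=1$ near $w_j/r-i$,
\[
\nabla h(w_j)=\mathrm{const}+\kappa\,\Xi,\qquad h(w_j)=\mathrm{const}+\kappa\,\Xi\,(w_j-ri).
\]
So $U_t(w_j)$ is a $C\kappa$-Lipschitz function of $\Xi$. The map $\nabla h'\circ(U_t')^{-1}$ is $Cc_0$-Lipschitz. For small $c_0$ we conclude that
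\[
G_j(t)=\lambda\,(\Xi+\Theta(\Xi)),\qquad\lambda=\sigma\kappa/\delta,
\]
where $\Theta$ is $\frac12$-Lipschitz in Frobenius norm.

Let $e\in\R^d$ be a unit vector. If $\Xi(I-ee^\top)$ is held fixed, the values $v=\Xi e\in\R^m$ for which $|v+\Theta(\Xi)e|\le s$ form a set of diameter at most $4s$. The matrix $\Xi$ has bounded density and bounded support, so Fubini's theorem gives $\Pr[|(\Xi+\Theta(\Xi))e|\le s]\le Cs^m$. Summing over dyadic $s$ yields $\E(1+|G_j(t)\xi|)^{-m-1}\le C(\lambda|\xi|)^{-m}$. The factor $|\xi|^m$ in $F$ cancels the singularity. Therefore
\begin{equation}\label{eq:cond}
\E[F_j\mid\text{the other coefficients}]\le C\min\{1,\lambda^{-m}\}\le C\Lambda^m(1+\sigma r^{\gamma-1}/\delta)^{-m}.
\end{equation}

\emph{Step 2: several points.}
Put $\ell_0=\sigma^{1/\gamma}$ and
\[
\Gamma(\rho)=\big(1+\sigma\min\{\rho,\ell_0\}^{\gamma-1}/\delta\big)^{-m}.
\]
Then $\Gamma(\rho)=1/A$ for $\rho\ge\ell_0$. Given indices $j_1,\dots,j_k$, let $\rho=\min_{l<k}|w_{j_k}-w_{j_l}|_\infty$, with $\rho=\infty$ if $k=1$. We claim that
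\begin{equation}\label{eq:recursion}
\E[F_{j_1}\cdots F_{j_k}]\le C\Lambda^m\,\Gamma(\rho)\,\E[F_{j_1}\cdots F_{j_{k-1}}].
\end{equation}
If $\min\{\rho/2,\ell_0\}<\delta$, then $\Gamma(\rho)\ge c$, and the claim holds because $F$ is bounded. Otherwise let $r$ be the largest scale not exceeding $\rho/2$. It satisfies $r\ge\min\{\rho,\ell_0\}/4$. The coefficient chosen in Step 1 for $j_k$ and $r$ affects $h$ only within $\ell^\infty$-distance $3r/2<\rho$ of $w_{j_k}$. It therefore does not affect the first $k-1$ factors, and \eqref{eq:cond} proves the claim. The case $k=1$, summed over $j_1$, is the bound on $\E S_t$.

\emph{Step 3: summation.}
We show that, for each $l$,
\begin{equation}\label{eq:sum}
\sum_j\Gamma(|w_j-w_l|_\infty)\le C\Lambda\,\delta^{-d}/\min\{A,H\}.
\end{equation}
Let $\ell_1=H^{-1/d}$, which is at least $\delta$. Distances up to $\ell_1$ contribute at most $C\delta^{-d}/H$. Distances beyond $\ell_0$ contribute at most $\delta^{-d}/A$.

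The remaining distances fall into at most $C\Lambda$ dyadic shells, with radii $\rho\in[\ell_1,\ell_0]$. Each shell contributes at most $C\delta^{-d}\rho^d\,\Gamma(\rho)$. On this interval,
\[
(\rho/\ell_1)^{\gamma-1}\le1+\sigma\rho^{\gamma-1}/\delta\le2(\rho/\ell_1)^{\gamma-1}.
\]
So $\rho^d\,\Gamma(\rho)$ is comparable to a monomial in $\rho$, and is at most a constant times the larger of its values at the endpoints. Those values are at most $1/H$ and $1/A$. This proves \eqref{eq:sum}.

Finally, in \eqref{eq:recursion} bound $\Gamma(\rho)$ by $\sum_{l<k}\Gamma(|w_{j_k}-w_{j_l}|_\infty)$ and sum over all indices. This gives $\E S_t^k\le(k-1)\,b\,\E S_t^{k-1}$ for $k\ge2$. Since $\E S_t\le b$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prior}]
We first check membership in the class. For small $c_0$, the graph of $h$, rewritten locally over any of its tangent planes, has $C^\gamma$ norm at most $Cc_0\le1$. Thus $\M_h\in\mathfrak M$.

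Also $\|h\|_\infty\le\sigma/8$. So $\mu$ is supported within $\sigma$ of $\M_h$, and $\mu\asymp\sigma^{-m}$ within $\sigma/8$ of $\M_h$. The volume estimate for tubes gives (A1), once $R$ is large in terms of $\M_0$.

The case $a=0$ of \eqref{eq:moments} gives $\int\eta\,d\mu=0$, so $(1\pm\eta)\mu$ are densities. The function $f^*=2\,\mathrm{artanh}\,\eta$ depends only on the projection. In the coordinate $w$ its $C^\beta$ norm is at most $C\varepsilon\delta^{-\beta}$. The changes of chart are bounded in $C^\gamma$ and $\beta\le\gamma$, so (A2) holds when the constant in $\varepsilon$ is small. The $\phi_j$ have disjoint supports and $\|\phi_j\|^2\asymp\delta^d$. Hence \eqref{eq:jsd} gives $\JSD\ge c\varepsilon^2$, which is (A3) with $c\delta$ in place of $\delta$.

Let $O$ be the matrix with entries $\langle\phi_j,\phi'_l\rangle$, so that $\langle\eta,\eta'\rangle=\varepsilon^2s^\top Os'$. Then $\E\langle\eta,\eta'\rangle^2=\varepsilon^4\,\E\|O\|_F^2$, and (a) follows from Lemmas \ref{lem:overlap} and \ref{lem:moments}.

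For (b), each of the two families is orthogonal, so $\|O\|_{\rm op}\le C\delta^d$. Since $H\le\delta^{-d}$, the assumption $\varrho\le1/2$ implies $n^2\varepsilon^4\|O\|_{\rm op}^2\le1/2$ when the constant in $\varrho$ is large. The inequality $\cosh x\le e^{x^2/2}$ lets us replace the signs, one at a time, by standard Gaussians. Therefore
\[
\E_{s,s'}\exp(n\varepsilon^2s^\top Os')\le\det(I-n^2\varepsilon^4OO^\top)^{-1/2}\le\exp(n^2\varepsilon^4\|O\|_F^2).
\]
Now apply Lemma \ref{lem:overlap}, Jensen's inequality in $t$, and Lemma \ref{lem:moments}. With $\lambda=Cn^2\varepsilon^4\delta^{2d}$, we get
\[
\E\exp(n\langle\eta,\eta'\rangle)\le\sup_{|t|\le1}\E e^{\lambda S_t}\le\sum_{k\ge0}(\lambda b)^k,
\]
and $\lambda b\le\varrho$.
\end{proof}

When applying Proposition \ref{prop:prior}, we replace $\delta$ by a comparable reciprocal integer, large enough that the alternatives lie in $\mathcal A_\sigma(\delta)$. This changes $n_0$, $A$, $H$ and $\Lambda$ by constant factors only.

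\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Relative to the null $p=q=\mu$, the mixture of alternatives has likelihood ratio $\E_\eta\prod_i(1+y_i\eta(x_i))$. Its second moment under the null is
\[
\E(1+\langle\eta,\eta'\rangle)^n\le\E\exp(n\langle\eta,\eta'\rangle)\le(1-\varrho)^{-1}.
\]
If $\varrho$ is a small enough constant, the total variation distance between the mixture and the null is less than $1-2\alpha$. No test then has both errors at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
Let $K$ be the integral operator of $k$ on $L^2(\mu)$, and let $\|k\|$ be its Hilbert--Schmidt norm. Then $\mathrm{Var}\,Q_0=2n(n-1)\|k\|^2$.

Given $\eta$ and $x_i$, couple $y_i$ with a uniform sign $y_i^0$ so that they differ with probability $|\eta(x_i)|/2$. Then $Q-Q_0$ is a $U$-statistic with summand $k(x_i,x_j)(y_iy_j-y_i^0y_j^0)$. The summand has mean $\langle\eta,K\eta\rangle\ge0$. Its conditional mean given the $i$th observation is $y_iK\eta(x_i)$, and its second moment is at most $C\delta^\beta\|k\|^2$. Hoeffding's variance formula gives
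\[
\E\big[|Q-Q_0|\,\big|\,\eta\big]\le C\big(n^2\langle\eta,K\eta\rangle+n^{3/2}\|K\eta\|+n\,\delta^{\beta/2}\|k\|\big).
\]
Let $\Sigma=\E[\eta\otimes\eta]$. Proposition \ref{prop:prior}(a) gives $\|\Sigma\|_{\rm HS}=(\E\langle\eta,\eta'\rangle^2)^{1/2}\le C\vartheta/n$. Moreover,
\[
\E\langle\eta,K\eta\rangle=\mathrm{tr}(K\Sigma)\le\|k\|\,\|\Sigma\|_{\rm HS},\qquad
\E\|K\eta\|^2=\mathrm{tr}(K^2\Sigma)\le\|k\|^2\,\|\Sigma\|_{\rm HS}.
\]
The claimed bound thus holds on average over $\eta$, and hence for some $\eta$.
\end{proof}

\subsection{Proofs in Section \ref{sec:power}}

\begin{proof}[Proof of Theorem \ref{thm:net}]
\emph{Approximation.}
In \eqref{eq:net}, let the $z_j$ be an $a$-net of $\M$, and take $W_j=P_{z_j}$ and $b_j=g(z_j)$. Call the result $f_{\rm con}$. Fix $x\in\M_\sigma$.

For every $j$ we have $\rho_j(x)\ge|\pi x-z_j|/4$. If $|x-z_j|\le1/2$, this follows from Lemma \ref{lem:fibre}. Otherwise the second term of $\rho_j$ is at least $|x-z_j|/2\ge|\pi x-z_j|/4$.

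Some $j$ satisfies $|\pi x-z_j|\le a$. For this index $|x-z_j|\le1/8$, so $\rho_j(x)\le4a$ by Lemma \ref{lem:fibre}, and its term in \eqref{eq:net} equals $g(z_j)\ge-1$. Terms with $\rho_j(x)\ge5a$ are at most $-2$. The maximum is therefore attained at an index with $|\pi x-z_j|\le20a\le3r_0$. Together these facts give $|f_{\rm con}-f^*|\le\omega$.

\emph{Estimation.}
Put $\Delta(f)=L[f^*]-L[f]$ and $\Delta_n(f)=L_n[f^*]-L_n[f]$. For $|f|\le1$, Taylor's formula in \eqref{eq:L} gives
\[
c\|f-f^*\|^2\le\Delta(f)\le\tfrac18\|f-f^*\|^2.
\]
In particular $\Delta(f_{\rm con})\le\JSD/32$, by Lemma \ref{lem:osc}.

The loss is $1$-Lipschitz, so the summands of $\Delta_n(f)$ are bounded by $2$ and have variance at most $C\Delta(f)$. On $B_{R+1}(0)$, the networks are $C/\delta$-Lipschitz in the supremum norm of their parameters. Hence $\mathcal F$ has a uniform $c\delta^{2\beta}$-net of log-cardinality at most $C\Lambda\delta^{-d}$. Apply Bernstein's inequality and a union bound over this net. For $n\ge C\Lambda\delta^{-2\beta-d}$, with probability at least $1-\alpha/2$,
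\[
|\Delta_n(f)-\Delta(f)|\le\Delta(f)/2+\delta^{2\beta}/32\qquad\text{for all }f\in\mathcal F.
\]
On this event $\Delta(\hat f)\le3\Delta(f_{\rm con})+\delta^{2\beta}/4+\delta^{2\beta}/8\le\JSD/2$.

\emph{Testing.}
Condition on such an $f=\hat f$. Since $\log\cosh(s/2)\ge s^2/10$ for $|s|\le1$, identity \eqref{eq:L} gives
\[
\langle f,\eta\rangle\ge2L[f]+\|f\|^2/5\ge\sqrt{L[f]}\,\|f\|\ge c\,\delta^\beta\|f\|>0.
\]
On the $n'\asymp n$ held-out points, $\hat T$ is a positive, permutation-invariant multiple of $V=\sum_i(y_i-\bar y)f(x_i)$. Under permutation, $V$ has mean zero and variance at most $2\sum_if(x_i)^2$. So the test rejects when $V>(2\sum_if(x_i)^2/\alpha)^{1/2}$.

By the inequalities of Markov and Chebyshev, with probability at least $1-\alpha/2$,
\[
\sum_if(x_i)^2\le Cn\|f\|^2,\qquad|\bar y|\le C/\sqrt n,\qquad\sum_iy_if(x_i)\ge n'\langle f,\eta\rangle-C\sqrt n\,\|f\|.
\]
Then $V\ge(cn\delta^\beta-C\sqrt n)\|f\|$, while the rejection threshold is at most $C\sqrt n\|f\|$. Since $n\delta^{2\beta}$ is large, the test rejects.
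\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hist}]
Take two blocks of $n'=\lfloor n/2\rfloor$ observations. For each partition, use the first block to define a witness $f$ whose value on a cell $I$ is $n'^{-1}\sum_iy_i\mathbf 1\{x_i\in I\}$. On the second block compute
\[
Z=\frac{\sum_iy_if(x_i)}{(\sum_if(x_i)^2)^{1/2}},
\]
with $0/0=0$. Reject if $Z>\tau$ for some partition. When $p=q$ the labels are independent of the points, so Hoeffding's inequality gives level $Ke^{-\tau^2/2}=\alpha$.

Now consider a $J$-adapted partition, and ignore its null cells. Let $\mu_I$ be the mass of $I$ and $\eta_I$ the mean of $\eta$ on $I$. Put $u=\delta^d/J$ and $S=\sum_I\mu_I^2\eta_I^2$. We claim that
\begin{equation}\label{eq:signal}
S\ge c\,u\,\delta^{2\beta}.
\end{equation}
Take a maximal $r_0$-separated set $\{z_j\}\subset\M$. Let $\mathcal I_j$ be the set of cells that meet $\pi^{-1}(B_{r_0}(z_j))$, and let $e_j=\min_{I\in\mathcal I_j}|\eta_I|$. By (A1), (P2) and Cauchy--Schwarz, $\sum_{I\in\mathcal I_j}\mu_I^2\ge c\delta^{2d}/J$. By (P1), each cell belongs to boundedly many $\mathcal I_j$. Hence $S\ge cu\,\delta^d\sum_je_j^2$.

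If $\pi x\in B_{r_0}(z_j)$, every cell of $\mathcal I_j$ projects to within $3r_0$ of $\pi x$. So $|\eta(x)|\le e_j+\omega(x)$, and
\[
\|\eta\|^2\le C\delta^d\sum_je_j^2+2\|\omega\|^2.
\]
By Lemma \ref{lem:osc} and \eqref{eq:jsd}, $2\|\omega\|^2\le\|\eta\|^2/2$ and $\|\eta\|^2\ge\delta^{2\beta}$. This proves \eqref{eq:signal}.

Write $Z=\sqrt{n'}\,U/\sqrt V$, where $U$ and $V$ are the averages of $y_if(x_i)$ and $f(x_i)^2$ over the second block. The variable $U$ is the inner product of two independent copies of the vector of cell values of $f$. This vector has mean $(\mu_I\eta_I)_I$ and covariance at most $\mathrm{diag}(\mu_I)/n'$. By (P3),
\[
\E U=S,\qquad\mathrm{Var}\,U\le Cu(S+1/n)/n,\qquad\E V\le Cu(S+1/n).
\]
Put $\lambda^2=nS^2/(u(S+1/n))$. If $\lambda$ exceeds a large constant, the inequalities of Chebyshev and Markov give $Z\ge c\lambda$ with probability at least $1-\alpha/2$. By \eqref{eq:signal}, $\lambda^2\ge c\min\{n\delta^{2\beta},\,n^2\delta^{4\beta}u\}$. The assumption on $n$ makes this larger than any required constant multiple of $\tau^2$, and $\tau>1$.
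\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
Primes on $\pi$, $P$ and $h$ refer to $\M'$.

\emph{Step 1: tangent spaces.}
Fix $z\in\M$ and a nearest point $z'\in\M'$, so that $|z-z'|\le C\ell$. Near $z'$ define
\[
\Phi(x)=(I-P'_{z'})(x-z')-h'_{z'}\big(P'_{z'}(x-z')\big).
\]
This map is $2$-Lipschitz and vanishes on $\M'$. The map $\varphi(w)=\Phi(z+w+h_z(w))$ has $C^\gamma$ norm at most $C$ on $|w|\le1/2$. Its Taylor polynomial $Y$ at $0$, of degree $\lceil\gamma\rceil-1$, differs from it by at most $C\ell^\gamma$ on $|w|\le2\ell$. Equivalence of norms on polynomials gives
\[
\sup_{|w|\le2\ell}\|\nabla Y\|\le C_*\ell^{-1}\sup_{|w|\le\ell}|Y|
\]
for a constant $C_*\ge1$. Since $\M'$ fits $\M$, every $w$ with $|w|\le\ell$ is within $c_1\ell$ of a point where $|\varphi|\le8\ell^\gamma$. With $c_1=1/(2C_*)$ we get
\[
\sup_{|w|\le\ell}|Y|\le C\ell^\gamma+\tfrac12\sup_{|w|\le\ell}|Y|.
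\]
Hence $|\varphi(0)|\le C\ell^\gamma$ and $\|\nabla\varphi(0)\|\le C\theta$.

The point $z''=z-\varphi(0)$ lies on $\M'$. For $v\in T_z\M$, the vector $v-\nabla\varphi(0)v$ is tangent to $\M'$ at $z''$. As the two tangent spaces have the same dimension, $\|P_z-P'_{z''}\|\le C\theta$.

\emph{Step 2: projections.}
Let $x\in\M_\sigma$ and $z=\pi x$. For small $c_2$ we have $|x-z''|\le1/4$. Since $P_z(x-z)=0$, Lemma \ref{lem:fibre} applied to $\M'$ gives
\[
|\pi'x-z''|\le2|P'_{z''}(x-z'')|\le C\theta .
\]
With \eqref{eq:geom}, this shows $\|P_{\pi x}-P'_{\pi'x}\|\le C\theta$. Now apply Lemma \ref{lem:fibre} to both manifolds. For $x,\tilde x\in\M_\sigma$ with $|x-\tilde x|\le1/2$, we obtain
\begin{equation}\label{eq:compare}
|\pi x-\pi\tilde x|\le4|\pi'x-\pi'\tilde x|+C\theta|x-\tilde x|,
\end{equation}
and the same inequality with $\pi$ and $\pi'$ exchanged.

\emph{Step 3: the partition.}
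Let $a$ be a small constant multiple of $r_0$, and let $s=a/\theta$. The lower bound on $\theta$ lets us assume $\sqrt D\,s\le1/2$. Classify each $x\in\M'_{1/4}$ by the grid cube of side $a$ that contains $\pi'x$ and the grid cube of side $s$ that contains $x$. All other points form one further cell. Note that $J:=(1+\sigma\theta/\delta)^m\asymp(1+\sigma/s)^m$.

Property (P1) follows from \eqref{eq:compare}. By (P1) and Lemma \ref{lem:fibre}, each cell, restricted to $\M_\sigma$, lies in a box with $d$ sides of length $C\delta$ and $m$ sides of length $Cs$. Its mass is thus at most $C\delta^d(s/\sigma)^m$. By (P1) its mass is also at most $C\delta^d$. This gives (P3).

Similarly, $\M_\sigma\cap\pi^{-1}(B_{r_0}(z))$ lies in a box with $d$ sides of length $C\delta$ and $m$ sides of length $C(\sigma+\delta)$. Since $s\ge c\delta$, it meets at most $CJ$ cubes of side $s$. On its intersection with one such cube, $\pi'$ varies by at most $C\delta$, by the exchanged form of \eqref{eq:compare}. This gives (P2).
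\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
\emph{Searching over fibrations.}
Let $\ell=c_2H^{-1/d}$. Then $\theta=c_2^{\gamma-1}\delta/(\delta+\sigma)$, so Lemma \ref{lem:partition} applies with $J\le2^m$.

Consider all sets of at most $C\ell^{-d}$ points of a grid of mesh $\ell^\gamma/\sqrt D$ in $B_{R+1}(0)$. For each set, list one manifold of $\mathfrak M$ that passes within $\ell^\gamma$ of all its points, if one exists. The length $K$ of the list satisfies $\log K\le CH\Lambda$.

Round a $(c_1\ell/2)$-net of the true $\M$ to the grid. For the resulting set, $\M$ itself qualifies, so some $\M'$ was listed. This $\M'$ fits $\M$ at scale $\ell$. By Lemmas \ref{lem:partition} and \ref{lem:hist}, and since $H\le\delta^{-d}$,
\[
n^*\le C\delta^{-2\beta}\big(H\Lambda+\sqrt{H\Lambda\delta^{-d}}\big)\le C\Lambda\,n_0\sqrt H .
\]
If $\sigma\le\delta$, then $H\le2^d$ and the proof is complete. It remains to show $n^*\le Cn_0\sqrt A$ when $\sigma>\delta$.

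\emph{Cutting the fibres.}
Let $\ell=\sigma^{1/\gamma}$. If $\ell>c_2$, then $\sigma\asymp1$ and $A\asymp\delta^{-m}$. By Lemma \ref{lem:fibre} and (A1), the grid of ambient cubes of side $c\,r_0$ is $A$-adapted. Lemma \ref{lem:hist} with $K=1$ gives the claim.

If $\ell\le c_2$, fix a finite $\sigma$-net of $\mathfrak M$ in Hausdorff distance. Choose its first member $\M'$ that passes within $2\sigma$ of all points in the first half of the sample, and accept if there is none. Under the alternative such a member exists, and the projections $\pi x_i$ of these points lie within $3\ell^\gamma$ of it.

By (A1) and a covering argument, these projections meet every ball $B_{c_1\ell}(z)$, $z\in\M$, except with probability $C\ell^{-d}\exp(-cn\ell^d)$. Since $\ell\ge\sqrt\delta$ and $n\ge n_0$, this probability is at most $C\delta^{-d/2}\exp(-c\delta^{-2\beta})\le\alpha/2$. Outside this event, $\M'$ fits $\M$ at scale $\ell$.

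Here $\theta=\sigma^{1-1/\gamma}\ge\delta$, so Lemma \ref{lem:partition} provides an $A$-adapted partition. Apply Lemma \ref{lem:hist} with $K=1$ to the second half of the sample.
\end{proof}

\section{Conclusion and discussion}

Bounded noise around an unknown manifold leaves the cost of learning a useful classifier at its intrinsic rate, but it raises the cost of testing. Under bounded curvature, and with $D\ge2d$, the two costs meet. In that setting the strategy of \cite{cc}, to learn the log density ratio and then test with it, loses only logarithms. For $D>2d$ it has a polynomial advantage over every fixed kernel statistic.

Several questions remain. The dimension $D$ is fixed here, and our constants and logarithmic factors depend on it. The lower bound uses the fact that the noise law is unknown. If the noise were known to be centered or Gaussian, the unlabeled points would reveal more about the fibres, and the rates could differ. Finally, Theorem \ref{thm:net} assumes approximate global optimization, as \cite{cc} does. We have not shown that gradient descent finds the fibres.

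\appendix
\section{Proofs of technical lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:fibre}]
Put $z=\pi x$ and $z'=\pi x'$, so that $|z-z'|\le1$. Since $x-z$ and $x'-z'$ are normal vectors,
\[
P_z(x'-x)=P_z(z'-z)+(P_z-P_{z'})(x'-z').
\]
By \eqref{eq:geom}, the first term has length between $\frac{\sqrt3}{2}|z-z'|$ and $|z-z'|$. The second has length at most $|z-z'|/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
Fix $z\in\M$ and $r\le\delta$, and view $g$ in the chart at $z$. Its Taylor polynomial $Y$ at $0$, of degree $\lceil\beta\rceil-1$, satisfies $|g(w)-Y(w)|\le C|w|^\beta$. By equivalence of norms on polynomials, for $|w|\le r$,
\[
|Y(w)-Y(0)|\le C\,\frac r\delta\Big(\delta^{-d}\int_{|w'|\le\delta}Y^2\Big)^{1/2}.
\]
Therefore
\[
\sup_{z'\in\M,\ |z'-z|\le r}|g(z')-g(z)|^2\le C\Big(\frac r\delta\Big)^{2\min\{\beta,1\}}\Big(\delta^{2\beta}+\delta^{-d}\int_{\M\cap B_{2\delta}(z)}g^2\Big).
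\]
Take $r=3r_0$ and integrate against the law of $\pi(x)$, whose density is bounded above and below. This gives
\[
\|\omega\|^2\le C(r_0/\delta)^{2\min\{\beta,1\}}\big(\delta^{2\beta}+\|f^*\|^2\big).
\]
Since $|f^*|\le1$, we have $|f^*|\le C|\eta|$. By \eqref{eq:jsd} and (A3), the last factor is at most $C\,\JSD(p,q)$. Choosing $r_0/\delta$ small completes the proof.
\end{proof}

\end{document}
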